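\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Always}{\mathbf{G}}
\newcommand{\Once}{\mathbf{O}}
\newcommand{\Until}{\mathbin{\mathbf{U}}}
\newcommand{\Since}{\mathbin{\mathbf{S}}}
\newcommand{\true}{\mathrm{true}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\ap}[1]{\mathsf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mach}{\mathcal{C}}

\title{The Power of the Past in Discounted Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

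\begin{document}
\maketitle

\begin{abstract}
Past operators make linear temporal logic exponentially more succinct, but no more expressive.
Dohmen and Trivedi left open whether this relationship survives under discounted semantics.
We show that it fails for the discounted LTL of Almagor, Boker and Kupferman.
For every discounting function, a single past operator, discounted or not, yields a formula with no pure-future equivalent.
If successive ratios of the discounting function are bounded away from zero, as for exponential and hyperbolic discounting, then alternating until and since gives an infinite strict hierarchy.
This holds even when the lower level may use arbitrary discounting functions and Lipschitz connectives.
For exponential discounting with any fixed rational factor, no computable function bounds the cost of eliminating the past from those formulas that allow it.
Recognizing these formulas is $\Sigma^0_2$-complete, and equivalence of pure-future formulas is undecidable.
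In contrast, every fixed formula with exponential discounting is approximated within $\eps$ by a pure-future formula with constants whose number of distinct subformulas is polynomial in $\log(1/\eps)$.
The degree of this polynomial cannot be bounded independently of the formula.
\end{abstract}

\section{Introduction}

\emph{Past operators} let a specification refer to what has already happened.
In Boolean linear temporal logic (LTL) they are a convenience.
Every formula that uses them can be rewritten without them \cite{Kamp68,GPSS80,Gabbay87}, although it may have to grow exponentially \cite{LMS02,Markey03}.
\emph{Discounting} lets a specification say that an event is worth less when it is further away \cite{dAHM03,dAFHMS05}.
In the discounted LTL of Almagor, Boker and Kupferman \cite{ABK14,ABK16}, formulas take values in $[0,1]$, and the discounted ``eventually'' has a mirror image, the discounted ``once''.
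If $\varphi$ takes the values $x_0,x_1,\ldots$ along a computation, then at time $t$ these operators take the values
\begin{align}
\F_\lambda\varphi &: \quad \sup_{i\ge t}\ \lambda^{i-t}x_i, \tag{Discounted Eventually}\\
\Once_\lambda\varphi &: \quad \max_{i\le t}\ \lambda^{t-i}x_i. \tag{Discounted Once}
\end{align}
The second expression is the past-discounted sum of Dohmen and Trivedi \cite{DT21} with a maximum in place of the sum.
Their paper closes by recalling the Boolean relationship between past and future, and by noting, with reference to \cite{ABK16}, that its analogue under discounted semantics is open.
We settle this question for discounted LTL, for both expressiveness and succinctness.

\paragraph{Looking Up the Past (Example).}
Suppose that $\ap{start}$ holds only at time $0$, and that a system becomes ready after a delay $y$.
It later receives offers, of which the $j$-th delivers the goods $\ap a$ and $\ap b$ after delays $A_j$ and $B_j$.
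The formula
\[
\F\Bigl(\ap{offer}\wedge\F_\lambda\bigl(\ap a\wedge\Once(\ap{start}\wedge\F_\lambda\,\ap{ready})\bigr)\wedge\F_\lambda\ap b\Bigr)
\]
has value $\lambda^c$, where $c=\min_j\max\{A_j+y,B_j\}$.
Which offer is best depends on $y$.
The list of offers thus acts as a table, and the past operator supplies the address at which to read it.

A pure-future formula is evaluated from right to left, so it must summarize the table before it sees the address.
In Boolean LTL this is harmless: the past supplies only boundedly many addresses, and the formula can prepare for all of them.
With discounting there are unboundedly many.
Moreover, the result of one lookup can serve as the address of the next.
Alternations between past and future then behave like rounds in a communication protocol, and most of our lower bounds come from this observation.

\medskip\noindent
\textbf{Contributions.} Throughout, formulas are compared at the first position of a word, and size is the number of distinct subformulas.
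\begin{description}
\item[A Single Past Operator.]
For every discounting function, one occurrence of ``once'', discounted or not, defines a preference order on words that no pure-future formula of discounted LTL defines (Theorem~\ref{thm:single}).
\item[The Alternation Hierarchy.]
For every discounting function $\eta$ with $\inf_i\eta(i+1)/\eta(i)>0$, each further alternation from until to since and back adds expressive power.
The loss of such an alternation cannot be repaired with other discounting functions, or with Lipschitz connectives such as averages and products (Theorem~\ref{thm:hierarchy}).
\item[Approximate Elimination.]
With exponential discounting and constants, the past can be removed from a fixed formula up to error $\eps$, at a size polynomial in $\log(1/\eps)$ (Theorem~\ref{thm:approx}).
No single degree works for all formulas.
\item[Succinctness and Undecidability.]
For every rational discount factor, the past is non-recursively more succinct, and so is each level of the hierarchy over the level below (Theorem~\ref{thm:succinct}).
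Eliminability of the past is $\Sigma^0_2$-complete, and equivalence of pure-future formulas is $\Pi^0_1$-complete (Theorem~\ref{thm:undecidable}).
\end{description}

\section{Preliminaries}

A \emph{word} is an infinite sequence of subsets of a finite set of propositions, and the letter $\emptyset$ is called \emph{blank}.
The set of propositions may vary with the formula.
A \emph{discounting function} is a strictly decreasing map $\eta:\nats\to(0,1]$ with limit $0$.
It is \emph{exponential} if $\eta(i)=\lambda^i$ for a \emph{discount factor} $\lambda\in(0,1)$, and we then write $\lambda$ for $\eta$.

\begin{definition}[Discounted LTL with past \cite{ABK14,ABK16}]
The \emph{basic formulas} are generated by
\[
\varphi ::= \true \mid \ap p \mid \neg\varphi \mid \varphi\vee\varphi \mid \X\varphi \mid \varphi\Until\varphi \mid \varphi\Until_\eta\varphi \mid \Y\varphi \mid \varphi\Since\varphi \mid \varphi\Since_\eta\varphi .
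\]
Propositions take the values $0$ and $1$, $\true$ has value $1$, negation is $x\mapsto1-x$, and disjunction is the maximum.
Let $\varphi$ and $\psi$ have values $x_t$ and $y_t$ at position $t$ of a word.
At that position $\X\varphi$ has value $x_{t+1}$, and $\Y\varphi$ has value $x_{t-1}$, with $x_{-1}=0$.
The binary temporal operators have the values
\begin{align}
\varphi\Until_\eta\psi &:\quad \sup_{i\ge0}\ \min\Bigl\{\eta(i)y_{t+i},\ \min_{0\le j<i}\eta(j)x_{t+j}\Bigr\}, \tag{Until}\\
\varphi\Since_\eta\psi &:\quad \max_{0\le i\le t}\ \min\Bigl\{\eta(i)y_{t-i},\ \min_{0\le j<i}\eta(j)x_{t-j}\Bigr\}. \tag{Since}
\end{align}
The undiscounted operators $\Until$ and $\Since$ are obtained by putting $\eta\equiv1$.
We write $\sem\varphi(\pi)$ for the value of $\varphi$ at position $0$ of the word $\pi$.
\end{definition}

Conjunction is the minimum.
We abbreviate $\F_\eta\psi=\true\Until_\eta\psi$ and $\Once_\eta\psi=\true\Since_\eta\psi$, likewise without subscripts, and $\Always\psi=\neg\F\neg\psi$.
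The values $z_t$ of $\varphi\Until_\lambda\psi$ and of $\varphi\Since_\lambda\psi$ satisfy, respectively,
\begin{equation}\label{eq:rec}
z_t=\max\{y_t,\min\{x_t,\lambda z_{t+1}\}\}
\qquad\text{and}\qquad
z_t=\max\{y_t,\min\{x_t,\lambda z_{t-1}\}\},
\end{equation}
where $z_{-1}=0$.
The undiscounted operators satisfy the same equations with $\lambda=1$.

A formula is \emph{over} $\eta$ if it uses no other discounting function, and is \emph{pure-future} if it contains none of $\Y,\Since,\Since_\eta$.
A basic formula without discounted operators is \emph{Boolean}.
The \emph{size} $|\varphi|$ is the number of distinct subformulas of $\varphi$.
We say that $\theta$ \emph{$\eps$-approximates} $\varphi$ if $|\sem\theta(\pi)-\sem\varphi(\pi)|\le\eps$ for all words $\pi$.
If this holds with $\eps=0$, the formulas are \emph{equivalent}.

\begin{definition}[Extended formulas and rank]
For $\Lambda\ge1$, a \emph{$\Lambda$-extended formula} may also use as a connective any function $[0,1]^n\to[0,1]$, $n\ge0$, that is $\Lambda$-Lipschitz for the supremum norm.
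A formula is \emph{extended} if it is $\Lambda$-extended for some $\Lambda$.
Along a branch of the syntax tree, list the undiscounted operators $\Until$ and $\Since$, and count the maximal blocks of consecutive $\Since$ in the list.
The \emph{rank} of a formula is the largest such count.
\end{definition}

Pure-future formulas have rank $0$.
A bound on the rank places no restriction on $\X$, $\Y$ or the discounted operators.
The classical situation is as follows.

\begin{theorem}[Boolean Past \cite{GPSS80,Gabbay87,LMS02,Markey03}]\label{thm:boolean}
Every Boolean formula can be effectively translated into an equivalent pure-future Boolean formula.
An exponential increase in size is unavoidable in general.
\end{theorem}

\section{A Single Past Operator}

\begin{definition}
Two formulas $\varphi$ and $\theta$ are \emph{order-equivalent} if, for all words $\pi,\pi'$, we have $\sem\varphi(\pi)<\sem\varphi(\pi')$ exactly when $\sem\theta(\pi)<\sem\theta(\pi')$.
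\end{definition}

\begin{theorem}\label{thm:single}
Let $\eta$ be any discounting function. Neither of the formulas
\[
\F\bigl(\ap a\wedge\X(\ap b\wedge\F_\eta(\ap c\wedge\neg\Once_\eta\ap d))\bigr)
\qquad\text{and}\qquad
\F\bigl(\ap a\wedge\X(\ap b\wedge\F_\eta(\ap c\wedge\Once\neg\F_\eta\ap c))\bigr)
\]
is order-equivalent to a pure-future basic formula, whichever discounting functions the latter uses.
\end{theorem}

\begin{proof}
Identify each proposition with the singleton letter containing it, and put $\pi_{i,j}=\ap d\,\ap a^j\ap b^i\ap c\,\emptyset^\omega$ for $i,j\ge1$.
On $\pi_{i,j}$ both formulas have value $\eta(i)(1-\eta(i+j+1))$.
This value increases strictly with $j$, towards $\eta(i)$.

Suppose that a pure-future basic formula $\theta$ induces the same order.
Then $\sem\theta(\pi_{i,j})$ increases strictly with $j$, to a limit $\ell_i$.
If $i<i'$, some $\pi_{i,j}$ is preferred to all the words $\pi_{i',j'}$, so $\ell_i>\ell_{i'}$.
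There are therefore infinitely many limits.

The function $\pi\mapsto\sem\theta(\ap d\,\pi)$ is defined by a pure-future formula with constants and multiplications by constants.
This follows by induction on $\theta$, unfolding $\varphi\Until_\eta\psi$ once into $\eta(0)\psi\vee(\eta(0)\varphi\wedge\X(\varphi\Until_{\eta'}\psi))$, where $\eta'(i)=\eta(i+1)$.
Lemma~\ref{lem:limits} below puts all the $\ell_i$ in a finite set, a contradiction.
\end{proof}

\begin{lemma}\label{lem:limits}
Let $\theta$ be a pure-future formula whose connectives are $\vee$ and continuous unary functions, and let $\ap a$ be a letter.
There is a finite set $C_\theta$ such that, for every word $v$, the sequence $\sem\theta(\ap a^jv)$ converges as $j\to\infty$, and is eventually constant unless its limit lies in $C_\theta$.
\end{lemma}

\begin{proof}
We use induction on $\theta$.
For atoms take the empty set, and for $\X$ keep the set of the argument.
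For a unary connective take the image of that set, and for $\vee$ take the union of the two sets.
It remains to treat until.
Let $x_j\to x$ and $y_j\to y$ be the sequences of its arguments $\varphi$ and $\psi$, and let $z_j$ be its own sequence.

For $\varphi\Until\psi$ take $C_\varphi\cup C_\psi$.
Replacing $\varphi$ by $\varphi\vee\psi$ changes nothing, so assume $x_j\ge y_j$.
By \eqref{eq:rec}, $z_j$ is the point of $[y_j,x_j]$ nearest to $z_{j-1}$.
If $x=y$, then $z_j\to y$, and if this limit is outside $C_\varphi\cup C_\psi$, all three sequences are eventually constant.
Otherwise choose $c$ and $J$ with $y_j<c<x_j$ for all $j\ge J$.
If $z_J\le c$, then $z_j=\max\{z_J,y_{J+1},\ldots,y_j\}$ for $j>J$.
This sequence is eventually constant unless the supremum is not attained.
In that case its limit is $y$ and $(y_j)$ is not eventually constant, so $y\in C_\psi$.
The case $z_J>c$ is symmetric.

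For $\varphi\Until_\eta\psi$ take $\{0\}\cup\eta(0)C_\psi$.
Since $\eta$ tends to $0$, the supremum of the terms with $i\ge1$ in (Until) has upper limit at most $\eta(1)y$ as $j\to\infty$.
The term with $i=0$ is $\eta(0)y_j$.
Hence $z_j\to0$ if $y=0$, and $z_j=\eta(0)y_j$ for all large $j$ if $y>0$.
\end{proof}

\section{The Alternation Hierarchy}

The values in the preceding proof could be obtained without the past by adding a product connective.
We now give a separation that withstands all Lipschitz connectives, and that recurs at every rank.

\begin{definition}
A discounting function $\eta$ is \emph{moderate} if $\inf_i\eta(i+1)/\eta(i)>0$.
\end{definition}

Both $\lambda^i$ and $1/(i+1)$ are moderate.

\begin{theorem}[Hierarchy]\label{thm:hierarchy}
Let $\eta$ be moderate, and let $k\ge0$ and $K\ge1$ be integers.
There is a basic formula $\Phi$ over $\eta$, of rank $k+1$, with the following property.
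For every $\Lambda\ge1$ and all sufficiently small $\eps>0$, every $\Lambda$-extended formula of rank at most $k$ that $\eps$-approximates $\Phi$ has size greater than $(\log(1/\eps))^K$, whichever discounting functions it uses.
In particular, no extended formula of rank at most $k$ is equivalent to $\Phi$.
\end{theorem}

We show that formulas of rank $k$ can be evaluated with $2k+1$ short messages, while a formula of rank $k+1$ can express a problem for which that many short messages are not enough.

\subsection{Formulas as Protocols}

A \emph{protocol} is deterministic and has two players, Alice and Bob.
They alternately send messages of a fixed length, Bob sends the first one, and Alice announces the result.

\begin{lemma}\label{lem:protocol}
Let $\theta$ be a $\Lambda$-extended formula of size $s$ and rank at most $k$, and let $0<\eps<1$.
There are an integer $g$ and a protocol with $2k+1$ messages of $\lceil s\log_2(4s\Lambda^s/\eps)\rceil$ bits each such that, if Alice holds a finite word $u$ and Bob holds a word $v$, the result is within $\eps$ of $\sem\theta(u\,\emptyset^{2g}v)$.
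\end{lemma}

\begin{proof}
Put $\delta=1/\lceil2s\Lambda^s/\eps\rceil$, and choose $R\ge1$ with $\eta(R)\le\delta$ for every discounting function in $\theta$.
Change the semantics in two ways: restrict the index $i$ in each discounted operator to $i<R$, and round the output of each operator down to a multiple of $\delta$.
If the arguments of an operator are everywhere within $e$ of their true values, its output is everywhere within $\Lambda e+2\delta$.
The total error is thus at most $2s\Lambda^s\delta\le\eps$.
The protocol will compute the modified value exactly.

Every operator other than $\Until$ and $\Since$ is now \emph{local}: it reads its arguments only within distance $R$.
Put $g=(s+1)R$ and $c=|u|+g$.
By induction, a subformula of height $j$ is constant on the positions in $[c-g+jR,\ c+g-jR)$.
This is clear for atoms, which have height $0$, and for local operators.
For $\Until$ and $\Since$ it follows from \eqref{eq:rec}, because the map $z\mapsto\max\{y,\min\{x,z\}\}$ is idempotent.
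In particular, all subformulas are constant on $[c-2R,c+2R)$.

Alice is responsible for the positions before $c$, and Bob for the others.
A player who knows the arguments of a local operator on their own side can evaluate it there, since the missing values equal those at their end of the cut.
Bob can also evaluate $\Until$ on his side, and Alice can evaluate $\Since$ on hers.

Assign a \emph{stage} to each subformula.
Atoms and constants have stage $0$.
Otherwise let $j$ be the largest stage of an argument.
A $\Until$-formula gets the least odd number that is at least $j$, an $\Since$-formula gets the least positive even number that is at least $j$, and any other formula gets $j$.
Since $\theta$ has rank at most $k$, all stages are at most $2k+1$.

After $j$ messages, both players will know all subformulas of stage at most $j$ on their own sides.
Stage $0$ needs no communication.
For odd $j$, Bob evaluates all subformulas of stage $j$ on his side and sends their values at $c$.
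Alice then evaluates them on her side, using \eqref{eq:rec} for $\Until$.
For even $j$ the roles are exchanged, and Alice sends the values at $c-1$.
Each message has at most $(1+1/\delta)^s\le(4s\Lambda^s/\eps)^s$ possible contents.
\end{proof}

\begin{definition}
The \emph{pointer problem} of even depth $r\ge2$ and degree $n\ge2$ is played on the tree of sequences over $\{0,\ldots,n-1\}$ of length at most $r$.
For $1\le l\le r$, the sequences of length $l-1$ form \emph{level} $l$.
Alice's input selects a child of every node on an odd level, and Bob's input does the same for the even levels.
The selections determine a path $w_0,w_1,\ldots,w_r$ from the root to a leaf.
The \emph{answer} is the parity of the last entry of $w_r$.
\end{definition}

The following bound is a standard instance of round elimination \cite{NW93,MNSW98}.

\begin{lemma}\label{lem:pointer}
If a protocol with $r-1$ messages of $B$ bits solves the pointer problem of depth $r$ and degree $n$, then $B+1\ge n/6$.
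\end{lemma}

\begin{proof}
Appendix~\ref{app:pointer} gives a self-contained proof.
\end{proof}

\subsection{Protocols as Formulas}

Fix a discounting function $\eta$ and integers $k\ge0$ and $\kappa\ge1$.
Put $r=2k+2$ and $d=2\kappa r$.
For $1\le l\le r$ and $1\le j\le d$, define $\Phi_{0,j}=\true$ and
\begin{equation}\label{eq:witness}
\Psi_{l,j}=\ap p_{l,j}\wedge\bigwedge_{i=1}^d\F_\eta(\ap a_i\wedge\Phi_{l-1,i}),
\qquad
\Phi_{l,j}=\begin{cases}\Once\,\Psi_{l,j}&\text{if $l$ is odd},\\ \F\,\Psi_{l,j}&\text{if $l$ is even}.\end{cases}
\end{equation}
The formula $\Phi=\Phi_{r,1}$ has rank $k+1$.

Given a base $\mu\in(0,1)$, the \emph{cost} of a value $x$ is $\log_\mu x\in[0,\infty]$.
Conjunction takes the maximum of costs, while disjunction, $\F$ and $\Once$ take the infimum.

\begin{lemma}\label{lem:encoding}
Suppose that $\mu\in(0,1)$ and $\xi\ge0$ are such that, for every integer $A\ge1$, some integer $o(A)\ge1$ satisfies $A\le\log_\mu\eta(o(A))\le A+\xi$.
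Let $m\ge2$ and $H\ge2m^r$ be integers.
In the pointer problem of depth $r$ and degree $m^\kappa$, Alice can encode her input as a finite word $u$, and Bob his as a word $v$, so that the following holds.
If the answer is $b$, then the cost of $\Phi$ on every word in $\emptyset^*u\,\emptyset^*v$ lies in $[H+b,\ H+b+r\xi]$.
\end{lemma}

\begin{proof}
We give each node $w$ a vector $\code(w)\in\{0,\ldots,m-1\}^d$.
If $w$ is not a leaf, write each of its entries with $\kappa$ digits in base $m$, pad with zeros to $\kappa r$ digits, and follow each digit $x$ by $m-1-x$.
For distinct nodes $w,\tilde w$ on the same level we then have
\begin{equation}\label{eq:antichain}
\max_i\bigl(\code(\tilde w)_i-\code(w)_i\bigr)\ge1.
\end{equation}
If $w$ is a leaf, let every coordinate of $\code(w)$ be the parity of its last entry.
Put $\Delta_l=m^{r-l}$, and define $C_1,\ldots,C_r$ by $C_r=H$ and $C_l=C_{l-1}+m\Delta_{l-1}$.
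Then $C_1=H-\sum_{i=2}^rm^i\ge1$.

Let $w$ be a node on level $l$, with selected child $w'$, and let $1\le j\le d$.
For $1\le i\le d$ put
\[
A_i=\begin{cases}
C_1+\Delta_1\code(w')_j&\text{if }l=1,\\
\Delta_{l-1}\bigl(m-\code(w)_i\bigr)+\Delta_l\code(w')_j&\text{if }l\ge2.
\end{cases}
\]
The \emph{record} of $(w,j)$ is a finite word in which $\ap p_{l,j}$ holds at offset $0$, each $\ap a_i$ holds at offset $o(A_i)$, and nothing else holds.
Alice concatenates the records of her nodes to form $u$.
Bob concatenates his, followed by $\emptyset^\omega$, to form $v$.

Let $c_{l,j}$ be the least cost of $\Psi_{l,j}$ at any position of the combined word, and put $c_{0,j}=0$.
The cost of $\Phi_{l,j}$ is everywhere at least $c_{l,j}$.
It equals $c_{l,j}$ after $u$ if $l$ is odd, and before $v$ if $l$ is even.
Hence, at the start of a record of level $l$, the best witness for $\F_\eta(\ap a_i\wedge\Phi_{l-1,i})$ is the occurrence of $\ap a_i$ in that record.
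It follows that
\[
c_{l,j}=\min_{w\text{ on level }l}\ \max_i\ \bigl(\log_\mu\eta(o(A_i))+c_{l-1,i}\bigr),
\]
where the $A_i$ belong to the record of $(w,j)$.

We claim that $c_{l,j}$ exceeds $C_l+\Delta_l\code(w_l)_j$ by an amount in $[0,l\xi]$.
This is immediate for $l=1$.
For $l\ge2$, the induction hypothesis shows that, up to an error in $[0,l\xi]$, the term of $w$ in the minimum is
\[
C_l+\Delta_l\code(w')_j+\Delta_{l-1}\max_i\bigl(\code(w_{l-1})_i-\code(w)_i\bigr).
\]
For $w=w_{l-1}$ this is $C_l+\Delta_l\code(w_l)_j$, which is less than $C_l+\Delta_{l-1}$.
For every other $w$ it is at least $C_l+\Delta_{l-1}$, by \eqref{eq:antichain}.
This proves the claim, and the case $l=r$ is the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Take $\Phi$ from \eqref{eq:witness} with $\kappa=(2K+1)r$.
Choose $\rho\in(0,1)$ with $\eta(0)\ge\rho$ and $\eta(i+1)\ge\rho\,\eta(i)$ for all $i$, and put $\mu=\rho^{2r}$.
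The sequence $\log_\mu\eta(i)$ starts at or below $1/(2r)$, has increments at most $1/(2r)$, and tends to infinity.
So Lemma~\ref{lem:encoding} applies with $\xi=1/(2r)$.
On its words, $\Phi$ has value at least $\mu^{H+1/2}$ if the answer is $0$, and at most $\mu^{H+1}$ if the answer is $1$.

Given a small $\eps$, let $m$ be the largest integer such that $H=2m^r$ satisfies $\mu^{H+1/2}-\mu^{H+1}\ge5\eps$.
With $L=\log(1/\eps)$, we have $m^r=\Theta(L)$ as $\eps\to0$.
Suppose that a $\Lambda$-extended formula of rank at most $k$ and size $s\le L^K$ is an $\eps$-approximation of $\Phi$.
By Lemma~\ref{lem:protocol}, the players can estimate the value of $\Phi$ within $2\eps$, and so find the answer, with $r-1$ messages of $O(s(s+L))=O(L^{2K})$ bits.
Lemma~\ref{lem:pointer} requires $\Omega(m^\kappa)=\Omega(L^{2K+1})$ bits.
The implied constants depend only on $\eta,k,K,\Lambda$, so this is impossible for small $\eps$.

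An equivalent formula would be an $\eps$-approximation of one fixed size for every $\eps$, which proves the last assertion.
\end{proof}

\section{Approximate Elimination}

Cutting off a discounted operator once its weight is negligible is a familiar device \cite{ABK14}.
Together with Theorem~\ref{thm:boolean}, it shows that the past can be removed up to any positive error.
Applied as a black box, however, the Boolean translation gives only a bound at least exponential in $\log(1/\eps)$.
We show that a polynomial suffices.

\begin{theorem}[Approximate Elimination]\label{thm:approx}
Let $\varphi$ be a basic formula whose discounting functions are exponential.
There is a constant $C$ such that, for every $\eps\in(0,1)$, the formula $\varphi$ is $\eps$-approximated by a formula
\[
\bigvee_{c\in V}(c\wedge B_c)
\]
of size at most $(2+\log(1/\eps))^C$.
Here $V\subseteq[0,1]$ is a finite set of constants, and the $B_c$ are pure-future Boolean formulas, exactly one of which holds on each word.
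If $\eps$ and the discount factors are rational, then the constants are rational and the construction is effective.
\end{theorem}

By Theorem~\ref{thm:hierarchy} with $k=0$, the degree in $\log(1/\eps)$ is unbounded already on formulas of rank $1$ over one discount factor.

The proof views the past subformulas as a cascade of registers.
Translating cascades of reset automata into temporal logic is a known technique \cite{BLS22}.
Our registers are not reset automata, and the number of their states grows with the precision.
We use the following property to keep the height of the cascade fixed.

\begin{definition}
A monoid $M$ of maps on a finite set, containing the identity, is \emph{tame} if $g'\circ g\circ a=a$ implies $g\circ a=a$ whenever $a,g,g'\in M$ and $a$ is not constant.

Let $M_i$ be a monoid of maps on $Q_i$, and put $Q=Q_1\times\cdots\times Q_h$.
A map $f:Q\to Q$ is a \emph{cascade} if each $f(q)_i$ is obtained by applying to $q_i$ an element of $M_i$ that depends only on $q_1,\ldots,q_{i-1}$.
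A \emph{control sequence} gives, for each $t\in\nats$, a cascade $f_t$ and a verdict function $\nu_t:Q\to\{\mathrm{accept},\mathrm{reject},\mathrm{continue}\}$.
The run from $q$ at time $t$ has $q^{(t)}=q$ and $q^{(j+1)}=f_j(q^{(j)})$.
It \emph{accepts} if some verdict $\nu_j(q^{(j)})$ differs from continue and the first such verdict is accept.
\end{definition}

We read a control sequence as a word over the propositions ``$f(q)=q'$'' and ``$\nu(q)=o$'', for states $q,q'$ and verdicts $o$.

\begin{lemma}\label{lem:cascade}
For each $h$ there is a constant $C_h$ with the following property.
If $M_1,\ldots,M_h$ are tame and $|Q_i|,|M_i|\le D$, where $D\ge2$, one can construct pure-future Boolean formulas $(R_q)_{q\in Q}$, with at most $D^{C_h}$ distinct subformulas in all, such that $R_q$ holds at time $t$ of a control sequence exactly when the run from $q$ at time $t$ accepts.
\end{lemma}

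\begin{proof}
The proof is an induction on $h$ and is given in Appendix~\ref{app:cascade}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
\emph{Finitely many values.}
Put $\delta=\eps/|\varphi|$.
Let $\tau(x)=x$ if $x\ge\delta$, and $\tau(x)=0$ otherwise.
Apply $\tau$ to the output of every discounted operator.
All basic operators are $1$-Lipschitz, so this changes the value of $\varphi$ by at most $\eps$.
We use this truncated semantics from now on.

Choose $R=O(1+\log(1/\eps))$ with $\lambda^R<\delta$ for every discount factor in $\varphi$.
Each subformula $\psi$ takes its values in a finite set $V_\psi\supseteq\{0,1\}$, defined as follows.
For atoms it is $\{0,1\}$.
Otherwise let $W$ be the union of the sets of the arguments.
Take $\{1-w:w\in W\}$ for negation, $\{\tau(\lambda^iw):w\in W,\ 0\le i\le R\}$ for an operator discounted by $\lambda$, and $W$ for every other operator.
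For fixed $\varphi$, these sets have size polynomial in $R$.

\emph{Registers.}
Give each subformula $\chi$ headed by a past operator a register with values in $V_\chi$, initially $0$.
For $\chi=\Y\psi$ it stores the previous value of $\psi$, and for a since formula it stores the previous value of $\chi$.
Put $\sigma(z)=\tau(\lambda z)$ if $\chi$ is discounted by $\lambda$, and $\sigma(z)=z$ otherwise.
Let $M_\chi$ consist of the maps
\begin{equation}\label{eq:monoid}
z\longmapsto\max\{y,\min\{x,\sigma^j(z)\}\},\qquad x,y\in V_\chi,\quad j\ge0.
\end{equation}
There are at most $|V_\chi|^2(R+1)$ of them.
They form a monoid, because $\sigma$ is monotone, and the exponents $j$ add under composition.
The register of $\Y\psi$ is updated by a constant map.
By \eqref{eq:rec} and the identity $\tau(\lambda\tau(z))=\tau(\lambda z)$, the register of a since formula is updated by \eqref{eq:monoid} with $j=1$.
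Here $x,y$ are the current values of its arguments, with $\tau$ applied in the discounted case.

We check that $M_\chi$ is tame.
Let $a$ be non-constant and $g'\circ g\circ a=a$, so that $g'\circ g$ has at least two fixed points.
In the discounted case $\sigma(z)<z$ for $z>0$, so a map \eqref{eq:monoid} with $j\ge1$ can fix only $y$.
In either case, therefore, $g$ and $g'$ are nearest-point projections onto intervals.
Suppose that $g$ moves a point $z$ of the image of $a$ upwards, necessarily to its lower endpoint $y$.
Then $g'(y)=z<y$, so $z$ is the upper endpoint of $g'$.
This makes $g'\circ g$ constant, a contradiction.
A downward move is excluded in the same way, so $g\circ a=a$.

\emph{Translation.}
For a vector $q$ of register contents, let $\psi^q(\pi)$ be the value of $\psi$ at position $0$ of $\pi$ when the registers start from $q$.
It lies in $V_\psi$ and depends only on the registers of subformulas of $\psi$.
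The value at a later position is $\psi^{q'}$ of the corresponding suffix, where $q'$ is the vector of contents at that position.
By induction on $\psi$, we construct pure-future Boolean formulas $[\psi^q=c]$, for all $q$ and $c\in V_\psi$, of total size polynomial in $R$.
It is equivalent to construct the formulas $[\psi^q\ge c]$.

Atoms are immediate.
Connectives and past operators require only Boolean combinations of the formulas for their arguments.
Now let $\psi$ be headed by a future operator.
Keep only the registers of its subformulas, ordered so that inner formulas come first.
For each suffix of the word, the update $q\mapsto f(q)$ is a cascade over the monoids $M_\chi$.
The condition $[f(q)=q']$ is a Boolean combination of formulas already constructed.

If $\psi=\X\psi_1$, take $[\psi^q=c]=\bigvee_{q'}([f(q)=q']\wedge\X[\psi_1^{q'}=c])$.
If $\psi=\psi_1\Until\psi_2$, obtain $[\psi^q\ge c]$ from Lemma~\ref{lem:cascade}.
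The verdict at $q'$ is accept if $\psi_2^{q'}\ge c$, reject if both $\psi_1^{q'}$ and $\psi_2^{q'}$ are below $c$, and continue otherwise.
This is correct because a supremum of finitely many possible values is attained.
If $\psi=\psi_1\Until_\lambda\psi_2$, then for all real $c\ge\delta$ we may take
\[
[\psi^q\ge c]=[\psi_2^q\ge c]\vee\Bigl([\psi_1^q\ge c]\wedge\bigvee_{q'}\bigl([f(q)=q']\wedge\X[\psi^{q'}\ge c/\lambda]\bigr)\Bigr).
\]
This recursion ends within $R$ steps, since the formula is false for $c>1$.

The number of registers and of induction steps depends only on $\varphi$, so the total size is polynomial in $R$.
Finally put $V=V_\varphi$ and $B_c=[\varphi^{0}=c]$.
\end{proof}

\begin{corollary}\label{cor:core}
For basic formulas with exponential discounting and rational discount factors, non-equivalence is recursively enumerable.
\end{corollary}

\begin{proof}
For $\eps=1/2,1/3,\ldots$, compute the approximations $\bigvee(c\wedge B_c)$ and $\bigvee(c'\wedge B'_{c'})$ of the two formulas.
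The formulas differ on some word exactly when, for some $\eps$, there are $c,c'$ with $|c-c'|>2\eps$ and $B_c\wedge B'_{c'}$ satisfiable.
Satisfiability of Boolean LTL is decidable \cite{SC85}.
\end{proof}

\section{Succinctness and Undecidability}

In this section $\lambda\in(0,1)$ is a fixed rational number, and costs are taken in base $\lambda$.

\begin{definition}
A basic formula over $\lambda$ is \emph{eliminable} if it is equivalent to a pure-future basic formula over $\lambda$.
\end{definition}

\begin{theorem}[Non-Recursive Succinctness]\label{thm:succinct}
For every $k\ge0$, every $\Lambda\ge1$ and every computable $f:\nats\to\nats$, there is an eliminable formula $\Gamma$ of rank $k+1$ such that every equivalent $\Lambda$-extended formula of rank at most $k$ has size greater than $f(|\Gamma|)$.
In particular, this bound holds for all pure-future basic formulas equivalent to $\Gamma$.
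\end{theorem}

\begin{theorem}[Undecidability]\label{thm:undecidable}
Equivalence of pure-future basic formulas over $\lambda$ is $\Pi^0_1$-complete.
Eliminability is $\Sigma^0_2$-complete, already for formulas of rank $1$.
\end{theorem}

Both theorems come from one construction.
It hides the formula $\Phi$ of \eqref{eq:witness} so that it affects the value only on words that begin with a halting computation.

\subsection{Measuring Computations}

We use deterministic counter machines \cite{Minsky67}.
A transition has a source state, a guard saying exactly which counters are zero, an update in $\{-1,0,1\}$ for each counter, and a target state.
It never decrements a zero counter.
The input is placed in the first counter, and the other counters start at zero.
The halting state differs from the initial state and has no outgoing transitions.
The \emph{width} of a halting run is its largest counter value plus $4$.

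For a machine $\mach$, take new propositions $\#$, a marker $\ap x_i$ for each counter, and a label $\ap e$ for each transition.
A \emph{row} extends from one occurrence of $\#$ up to, but not including, the next.
A word is \emph{well formed} if the following conditions hold.
\begin{enumerate}
\item The proposition $\#$ holds at position $0$, at least three times, and only finitely often. Markers and labels occur only within rows.
\item Each row but the last carries exactly one label, at all its positions, and the last row carries none. The labels form a path from the initial state to the halting state.
\item Each marker occurs exactly once in each row, and never in its last three positions. Some marker occurs in the fourth position from the end of some row.
\item In a labelled row, $\ap x_i$ is at offset $0$ exactly when the guard says that counter $i$ is zero. In the first row, all markers other than $\ap x_1$ are at offset $0$.
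\end{enumerate}
These conditions are expressed by a pure-future Boolean formula $W$, computable from $\mach$.

A \emph{gauge} is a triple $(\gamma,\ap x,z)$ of one of two kinds: either $(\#\wedge\X\F\#,\ \#,\ 0)$, or $(\ap e\wedge\ap x_i,\ \ap x_i,\ z)$ where $z$ is the update of counter $i$ in transition $\ap e$.
At a position of a well-formed word where $\gamma$ holds, the \emph{reading} of the gauge is the distance to the next $\ap x$, minus $z$.
All readings equal $N$ exactly when all rows have length $N$ and the offsets of the markers change according to the updates.
This happens exactly when the rows spell a halting run of width $N$, with offsets as counter values.
Such a word is called \emph{valid}, and every halting run is spelled by a valid word.

Define the pure-future formulas
\[
\alpha=W\wedge\F\bigvee_{(\gamma,\ap x,z)}\bigl(\gamma\wedge\X\F_\lambda\X^{1+z}\ap x\bigr),
\qquad
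\beta=W\wedge\Always\bigwedge_{(\gamma,\ap x,z)}\bigl(\neg\gamma\vee\X\F_\lambda\X^{2+z}\ap x\bigr).
\]
Both have value $0$ on words that are not well formed.
In a well-formed word all measured distances are at least $4$.
So the cost of $\alpha$ is the least reading minus $2$, and the cost of $\beta$ is the greatest reading minus $3$.
We obtain the following dichotomy:
\begin{equation}\label{eq:dichotomy}
\begin{aligned}
&\sem\beta\le\sem\alpha&&\text{on words that are not valid,}\\
&\sem\alpha=\lambda^{N-2}\ \text{ and }\ \sem\beta=\lambda^{N-3}&&\text{on valid words of width }N.
\end{aligned}
\end{equation}

Fix $k\ge0$.
Let $\Phi$ be given by \eqref{eq:witness} with $\eta=\lambda$ and $\kappa=3r$, and put
\[
\Gamma_\mach=\alpha\vee(\beta\wedge\Phi).
\]
This formula has rank $k+1$ and is computable from $\mach$.

\begin{lemma}\label{lem:finite}
If $\mach$ halts on finitely many inputs, then $\Gamma_\mach$ is eliminable.
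\end{lemma}

\begin{proof}
The formulas $\beta$ and $\Phi$ are built from Boolean formulas by $\wedge,\vee,\X,\F,\Always,\Once$ and $\F_\lambda$.
Any formula $\psi$ built in this way has costs in $\nats\cup\{\infty\}$.
Moreover, for each $c\in\nats$, a Boolean formula $\psi^{\le c}$ expresses that its cost is at most $c$.
Indeed, this translation commutes with the undiscounted operators in the list, and $(\F_\lambda\psi)^{\le c}=\bigvee_{i\le c}\X^i\psi^{\le c-i}$.

Let $N^*$ bound the widths of the halting runs.
By Theorem~\ref{thm:boolean}, some pure-future Boolean formula $B$ holds exactly when $\mathrm{cost}(\Phi)\le\mathrm{cost}(\beta)\le N^*$ at position $0$.
We claim that $\Gamma_\mach$ is equivalent to $\alpha\vee(\beta\wedge B)$.
On words that are not valid, both agree with $\alpha$, by \eqref{eq:dichotomy}.
On a valid word of width $N$, both agree with $\beta$ if the cost of $\Phi$ is at most $N-3$.
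Otherwise that cost is at least $N-2$, and both agree with $\alpha$.
\end{proof}

\begin{lemma}\label{lem:wide}
There is an $N_0$, depending only on $\lambda,k,\Lambda$, such that the following holds.
If $\mach$ has a halting run of width $N\ge N_0$, then every $\Lambda$-extended formula of rank at most $k$ equivalent to $\Gamma_\mach$ has size greater than $N$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:encoding} with $\mu=\lambda$, $\xi=0$, $o(A)=A$, $H=N-3$, and the largest $m$ such that $2m^r\le H$.
Let Alice prefix her word with the rows of the halting run and the final $\#$.
The propositions of $\Phi$ are disjoint from those of the machine.
Thus the combined word is valid, and $\Phi$ has cost $N-3+b$ on it, where $b$ is the answer.
By \eqref{eq:dichotomy}, $\Gamma_\mach$ has the same cost.

Suppose there were an equivalent formula of the stated kind and of size at most $N$.
Lemma~\ref{lem:protocol}, with $\eps=\lambda^{N-3}(1-\lambda)/3$, would solve the pointer problem with $r-1$ messages of $O(N^2)$ bits.
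Its degree is $m^{3r}=\Omega(N^3)$, so this contradicts Lemma~\ref{lem:pointer} for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:succinct}]
We use the method of Hartmanis \cite{Hartmanis80}.
Suppose that the statement fails for $k$, $\Lambda$ and a computable $f$.
Given a machine, modify it to a machine $\mach$ that loops on all nonzero inputs and halts on $0$ exactly when the original does.
Then $\Gamma_\mach$ is eliminable, by Lemma~\ref{lem:finite}.
By our assumption and Lemma~\ref{lem:wide}, a halting run of $\mach$ has width at most $\max\{N_0,f(|\Gamma_\mach|)\}$.
We could then decide whether $\mach$ halts on $0$, by simulating it until it halts, repeats a configuration, or exceeds this bound.
That is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undecidable}]
By Corollary~\ref{cor:core}, equivalence is in $\Pi^0_1$, and hence eliminability is in $\Sigma^0_2$.
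Halting on no input is a $\Pi^0_1$-complete property of machines, and halting on finitely many inputs is $\Sigma^0_2$-complete \cite{Rogers67}.

By \eqref{eq:dichotomy}, $\alpha\vee\beta$ is equivalent to $\alpha$ exactly when $\mach$ halts on no input.
For eliminability take $k=0$.
If $\mach$ halts on finitely many inputs, then $\Gamma_\mach$ is eliminable.
Otherwise its halting runs have unbounded width, since the width exceeds the input.
Lemma~\ref{lem:wide} then rules out every pure-future basic formula.
\end{proof}

\subsection{Using Only the Discounted Past}

The formulas $\Gamma_\mach$ use the undiscounted operator $\Once$.
The non-recursive gap to the pure-future logic remains when every look into the past is discounted.

\begin{proposition}
Consider the basic formulas over $\lambda$ whose only past operator is $\Once_\lambda$.
Eliminability is $\Sigma^0_2$-complete for this class.
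No computable function of the size of an eliminable formula in the class bounds the size of its smallest equivalent pure-future basic formula with exponential discounting, even if arbitrary real discount factors are allowed.
\end{proposition}

\begin{proof}
Define $\Gamma_\mach$ using \eqref{eq:witness} with $r=2$ and $\kappa=1$, but replace $\Phi_{1,j}$ by
\[
\F\bigl(\ap{end}\wedge\Once_\lambda(\ap{start}\wedge\F\,\Psi_{1,j})\bigr).
\]
Lemma~\ref{lem:finite} still holds, using $(\Once_\lambda\psi)^{\le c}=\bigvee_{i\le c}\Y^i\psi^{\le c-i}$.
We need a replacement for Lemma~\ref{lem:wide}.

Given a halting run of large width $N$, put $m=\lfloor(N/20)^{1/3}\rfloor$, $H=2m^2$ and $L=N-3-H$.
Pad each of the $4(m+1)$ records of Lemma~\ref{lem:encoding} to length $2m^2$.
Their total length is at most $L$.
Write the run, then Alice's records, then Bob's, and then blanks.
Mark the first position of Alice's records by $\ap{start}$, and the position $L$ steps later by $\ap{end}$.
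Up to that position the new $\Phi_{1,j}$ has cost $L+c_{1,j}$, and afterwards its cost is infinite.
The calculation of Lemma~\ref{lem:encoding} now gives $\Phi$, and hence $\Gamma_\mach$, the cost $L+H+b=N-3+b$.

Let $\theta$ be an equivalent pure-future basic formula of size $s$ with exponential discounting.
Bob's words are blank after their first $L$ positions, and on the blank tail an until formula agrees with its second argument.
By \eqref{eq:rec}, each value of an until formula on these words is a value of one of its arguments, multiplied by a power of its discount factor with exponent at most $L$.
By induction, each subformula takes at most $(2L+2)^s$ values over all these words and all positions.
Bob sends the values of all subformulas at his first position, using $\lceil s^2\log_2(2L+2)\rceil$ bits.
Alice computes $\sem\theta$ by \eqref{eq:rec} and obtains the answer.
Lemma~\ref{lem:pointer} gives $s^2\log N=\Omega(N^{1/3})$, so $s>N^{1/7}$ for all $N$ above an absolute constant.
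The proofs of Theorems~\ref{thm:succinct} and~\ref{thm:undecidable} go through with this bound.
\end{proof}

\section{Conclusion}

Under discounting, the past changes which quantities a temporal specification can define.
For exponential discounting with a rational factor, the contrast between exact and approximate translation is extreme.
An exact pure-future translation may not exist, and when it does its size has no computable bound.
An approximate one with constants always exists, and its size is polynomial in the number of digits of precision.

The logic we study, its past operators, and its threshold model-checking algorithms are due to Almagor, Boker and Kupferman \cite{ABK14,ABK16}.
They obtain undecidability after adding an averaging connective, which Theorem~\ref{thm:undecidable} does not use.
Past-discounted sums have been studied as payoffs in games \cite{DT21} and, together with future-discounted sums, in monitoring \cite{CHKS26}.
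The past is known to add expressive power to metric temporal logic \cite{BCM10}.
Closest to our results on expressiveness is a recent proof that the pure-future fragment of a semiring-weighted LTL on finite words is strictly weaker than the full logic, so that separation fails there \cite{Semiring26}.
That logic combines weights by the operations of a semiring, and differs from the one considered here.

Several of our tools are borrowed.
Pointer following is the classical way to separate rounds of communication \cite{PS84,NW93}.
Encoding computations in blocks of a common unknown length appears in parametric temporal logic \cite{AELP01}, and undecidability through the comparison of two quantitative functions is familiar from weighted automata \cite{Krob94}.
Non-recursive gaps in succinctness go back to \cite{MF71,Hartmanis80}.
What brings these tools to bear here is the table lookup \eqref{eq:witness}, in which discounting carries an unbounded address across an alternation of past and future.

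We have not determined whether the whole hierarchy is strict for discounting functions that are not moderate.
We also do not know whether the bound of Theorem~\ref{thm:approx} holds when repeated subformulas are counted separately.

\begin{thebibliography}{99}

\bibitem{ABK14} S.~Almagor, U.~Boker, and O.~Kupferman. Discounting in LTL. In \emph{TACAS}, LNCS 8413, pages 424--439, 2014.

\bibitem{ABK16} S.~Almagor, U.~Boker, and O.~Kupferman. Formally reasoning about quality. \emph{J. ACM}, 63(3):24:1--24:56, 2016.

\bibitem{AELP01} R.~Alur, K.~Etessami, S.~La~Torre, and D.~Peled. Parametric temporal logic for ``model measuring''. \emph{ACM Trans. Comput. Log.}, 2(3):388--407, 2001.

\bibitem{BLS22} U.~Boker, K.~Lehtinen, and S.~Sickert. On the translation of automata to linear temporal logic. In \emph{FoSSaCS}, 2022.

\bibitem{BCM10} P.~Bouyer, F.~Chevalier, and N.~Markey. On the expressiveness of TPTL and MTL. \emph{Inf. Comput.}, 208(2):97--116, 2010.

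\bibitem{CHKS26} F.~Cano, T.~A. Henzinger, K.~Kueffner, and N.~E. Sara\c{c}. Monitoring discounted sum properties. arXiv:2606.25979, 2026.

\bibitem{dAFHMS05} L.~de~Alfaro, M.~Faella, T.~A. Henzinger, R.~Majumdar, and M.~Stoelinga. Model checking discounted temporal properties. \emph{Theor. Comput. Sci.}, 345(1):139--170, 2005.

\bibitem{dAHM03} L.~de~Alfaro, T.~A. Henzinger, and R.~Majumdar. Discounting the future in systems theory. In \emph{ICALP}, LNCS 2719, pages 1022--1037, 2003.

\bibitem{DT21} T.~Dohmen and A.~Trivedi. Discounting the past. arXiv:2102.06985, 2021.

\bibitem{Gabbay87} D.~Gabbay. The declarative past and imperative future. In \emph{Temporal Logic in Specification}, LNCS 398, pages 409--448, 1989.

\bibitem{GPSS80} D.~Gabbay, A.~Pnueli, S.~Shelah, and J.~Stavi. On the temporal analysis of fairness. In \emph{POPL}, pages 163--173, 1980.

\bibitem{Hartmanis80} J.~Hartmanis. On the succinctness of different representations of languages. \emph{SIAM J. Comput.}, 9(1):114--120, 1980.

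\bibitem{Kamp68} H.~Kamp. \emph{Tense Logic and the Theory of Linear Order}. PhD thesis, UCLA, 1968.

\bibitem{Semiring26} \emph{Kamp theorems for semiring-weighted LTL}. Preprint, arXiv:2612.07264, 2026.

\bibitem{Krob94} D.~Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. \emph{Int. J. Algebra Comput.}, 4(3):405--425, 1994.

\bibitem{LMS02} F.~Laroussinie, N.~Markey, and Ph.~Schnoebelen. Temporal logic with forgettable past. In \emph{LICS}, pages 383--392, 2002.

\bibitem{Markey03} N.~Markey. Temporal logic with past is exponentially more succinct. \emph{Bull. EATCS}, 79:122--128, 2003.

\bibitem{MF71} A.~R. Meyer and M.~J. Fischer. Economy of description by automata, grammars, and formal systems. In \emph{SWAT}, pages 188--191, 1971.

\bibitem{MNSW98} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.}, 57(1):37--49, 1998.

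\bibitem{Minsky67} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{NW93} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22(1):211--219, 1993.

\bibitem{PS84} C.~H. Papadimitriou and M.~Sipser. Communication complexity. \emph{J. Comput. Syst. Sci.}, 28(2):260--269, 1984.

\bibitem{Rogers67} H.~Rogers. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

\bibitem{SC85} A.~P. Sistla and E.~M. Clarke. The complexity of propositional linear temporal logics. \emph{J. ACM}, 32(3):733--749, 1985.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:pointer}}\label{app:pointer}

Assume that $B+1<n/6$.
For $1\le j\le r$, consider the problem on a subtree consisting of the last $j$ levels.
Call the player who selects at its root the \emph{owner}, and the other player the \emph{speaker}.
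The \emph{density} of a set of inputs is its proportion among all inputs of that player.
We prove the following claim by induction on $j$; the case $j=r$ gives the lemma.

\medskip\noindent
\textit{Claim: no protocol with $j-1$ messages of $B$ bits, begun by the speaker and answered by Alice, is correct on all pairs from a set of owner inputs of density at least $3/4$ and a set of speaker inputs of density at least $1/2$.}

\paragraph{Base case.}
For $j=1$ the owner is Bob.
Alice has no input and receives no message, so her answer is fixed.
It is correct on at most $2/3$ of Bob's inputs.

\paragraph{Inductive case.}
Suppose that such a protocol exists for some $j\ge2$.
The first message is the same on a subset $Z$ of the speaker's set, of density at least $2^{-B-1}$.
An input of the speaker is a tuple of inputs for the $n$ subtrees, and $Z$ is contained in the product of its $n$ projections.
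So at most $(B+1)/\log_2(4/3)\le3(B+1)<n/2$ of these projections have density below $3/4$.

Split the owner's set according to the selection $i$ at the root.
The relative densities of the parts average at least $3/4$, so at least $n/2$ of them are at least $1/2$.
Hence there is an $i$ for which the owner's part has relative density at least $1/2$ and the $i$-th projection of $Z$ has density at least $3/4$.
The projection of the owner's part to subtree $i$ also has density at least $1/2$.

Given inputs from these two projections, each player extends their own input, in a fixed way, to a member of $Z$ or of the owner's part, respectively.
They run the protocol, omitting the first message, which both know.
This solves the problem on subtree $i$ with $j-2$ messages.
The owner and the speaker have changed roles, and the densities are as in the claim, contradicting the induction hypothesis. \qed

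\section{Proof of Lemma~\ref{lem:cascade}}\label{app:cascade}

Cascades include the identity and are closed under composition.
We will apply the induction hypothesis to control sequences whose propositions are defined by pure-future formulas.
Substituting these formulas only adds their subformulas to the count, because equal subformulas are shared.

\paragraph{Base case.}
For $h=0$ there is one state, and the formula is $\mathrm{continue}\Until\mathrm{accept}$.

\paragraph{Inductive case.}
Write a state as $(z,q)$, with $z\in Q_1$ and $q\in Q'=Q_2\times\cdots\times Q_h$.
If $|Q_1|=1$ we can drop the first coordinate, so assume that the identity of $M_1$ is not constant.
Let $b_t\in M_1$ be the action of $f_t$ on the first coordinate.
Each condition $b_t=b$ is a Boolean combination of the given propositions, of polynomial size.
Put
\[
b_{[t,j)}=b_{j-1}\circ\cdots\circ b_t,
\qquad
e(t)=\min\{j>t: b_{[t,j)}\text{ is constant}\},
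\]
with $\min\emptyset=\infty$.
Then $t<e(t)\le e(t+1)$.
Since $M_1$ is tame, the relation ``$a'=g\circ a$ for some $g\in M_1$'' partially orders its non-constant elements.
We say that such an $a'$ lies below $a$.

\emph{Step 1: scans.}
Fix $z\in Q_1$ and a set $P\subseteq M_1$.
A \emph{scan} starts at some time from a pair $(a,q)$, with $a\in M_1$ non-constant and $q\in Q'$.
At time $j$ it proceeds as follows.
\begin{enumerate}
\item If $a\in P$, it consults $\nu_j(a(z),q)$. If this is accept or reject, the scan stops with that outcome. Otherwise it replaces $q$ by the $Q'$-part of $f_j(a(z),q)$. If $a\notin P$, it skips this item.
\item It replaces $a$ by $b_j\circ a$. If the result is constant, it stops with outcome $q$. Otherwise it goes on to time $j+1$.
\end{enumerate}
A scan that never stops has no outcome.

For a fixed outcome $o$, we construct formulas $T_{a,q}$ saying that the scan from $(a,q)$ has outcome $o$.
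We treat the elements $a$ from the bottom of the partial order upwards.
As long as $a$ does not change, the updates of $q$ in item 1 are cascades over $M_2,\ldots,M_h$.
Turn them into a control sequence on $Q'$ with the following verdicts.
If the scan stops at the current step, accept when the outcome is $o$ and reject otherwise.
If it goes on to $(a',q')$ with $a'\ne a$, accept when $\X T_{a',q'}$ holds and reject otherwise; this formula exists because $a'$ lies strictly below $a$.
In the remaining case, continue.
The induction hypothesis now supplies the formulas $T_{a,q}$.

This uses the induction hypothesis at most $D$ times for each choice of $z$, $P$ and $o$.
The same construction describes \emph{silent} scans, in which all the original verdicts are replaced by continue.

\emph{Step 2: removing the first coordinate.}
Let $I_t=[e(t),e(t+1))$, which is empty if $e(t)=\infty$.
A time $j\ge t+1$ lies in $I_t$ exactly when $b_{[t+1,j)}$ is non-constant and $b_{[t+1,j)}\circ b_t$ is constant.
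Fix $z_0\in Q_1$.
At a time $j\in I_t$, every run begun at or before $t$ has first coordinate $b_{[t+1,j)}(b_t(z_0))$.
So if such a run enters $I_t$ with $Q'$-part $q$, its behaviour on $I_t$ is reproduced by the scan from $(\mathrm{id},q)$ at time $t+1$, with
\[
z=b_t(z_0),\qquad P=\{a\in M_1:a\circ b_t\text{ is constant}\}.
\]
There are at most $D$ such choices of $(z,P)$, one for each value of $b_t$.

Define a control sequence on $Q'$ as follows.
Let $\nu'_t(q)$ be the outcome of this scan if that is accept or reject, and continue otherwise.
If $e(t+1)<\infty$, let $f'_t(q)$ be the outcome of the corresponding silent scan.
If $e(t+1)=\infty$, which happens exactly when the silent scan has no outcome, let $f'_t$ be the identity.
Each $f'_t$ is a composition of cascades over $M_2,\ldots,M_h$, and so is a cascade.
By Step 1, the propositions of this control sequence are defined at time $t$ by pure-future formulas.
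Let $R'_q$ be the formulas that the induction hypothesis provides for it.

The intervals $[t,e(t)),I_t,I_{t+1},\ldots$ partition $[t,\infty)$ in this order.
If one of them is infinite, all later ones are empty.
On the first interval, the run from $(z,q)$ at time $t$ is reproduced by the scan from $(\mathrm{id},q)$ at time $t$, with this $z$ and with $P=M_1$.
Let $T^o_{z,q}$ say that this scan has outcome $o$.
The remaining intervals are handled, one per step, by the new control sequence from time $t$ onwards.
Hence we may take
\[
R_{(z,q)}=T^{\mathrm{accept}}_{z,q}\vee\bigvee_{q'\in Q'}\bigl(T^{q'}_{z,q}\wedge R'_{q'}\bigr).
\]
For fixed $h$, we have used the induction hypothesis polynomially many times in $D$, and have added polynomially many further subformulas.
This gives the constant $C_h$. \qed

\end{document}
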